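# WEAK LIMITS OF STOPPED RECURSIVE PROCEDURES WITH FINITE MEMORY

Claude

*Autonomous unpublished manuscript*

Running Head: Recursive procedures with finite memory

AMS subject classification: Primary 62L20, 62B15; Secondary 62L12, 62L15, 60G42.

Keywords and phrases: stochastic approximation, finite memory, stopping times, limit experiments, mode estimation.

## ABSTRACT

We study all one-pass recursive procedures with $W$ memory states and any stopping rule, allowing a free clock and free randomization. The observations are i.i.d. from a locally asymptotically normal model of fixed dimension $k$, and $m$ is the effective sample size. Suppose that $m^{R/2}\ll W\ll m^{(R+1)/2}$ for an integer $R\le k$. Then the attainable local limit laws of stopping time and decision are exactly the limits of Gaussian sequential designs that observe at most $R$ linear combinations of the parameter at a time. Thus memory is useful only in whole dimensions.

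For $R\ge1$, the locally minimax expected sample size of a fixed-size confidence ellipsoid, shaped by the Fisher information, is asymptotically $k/R$ times its value with unlimited memory. Asymptotically all Fisher information can be retained if and only if $W/m^{k/2}\to\infty$. Local perturbations of the mode of a density provide an example.

## §1. Introduction and Summary

A stochastic approximation (SA) procedure keeps a few numbers, updates them with each observation, and discards the observation. Following Sielken (1973) and McLeish (1976), Frees (1983) found the limit law of such a process at a random index. He used it to construct fixed-width confidence intervals, with the mode of a density as his example. Results of this kind describe a given algorithm. Behind them lies a broader question: what can the best recursive procedure achieve, stopping rule included, and what is lost by not keeping the data?

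Consider the general recursion

$$S_t=\Phi_t(S_{t-1},Z_t,U_t),\tag{1.1}$$

where $Z_t$ is the $t$-th observation, $U_t$ is a randomization and $\Phi_t$ is arbitrary. One real number can encode a whole sample, so the question needs a limit on precision. We allow $W$ states, that is, $\log_2W$ bits. This covers SA algorithms run at finite precision, with any gains, kernels and bandwidths, together with any statistics kept for the stopping rule.

We answer the question in the local asymptotic sense. Suppose the model has $k$ parameters, and let $h$ be the local parameter that can be resolved with about $n$ observations. Let $m$ be the number of these observations that carry information. For a regular parametric model $m=n$. For the mode, $m$ is the order of the number of observations in the kernel window. Our main result, Theorem 4.1, concerns the range

$$m^{R/2}\ll W\ll m^{(R+1)/2},\qquad R\in\{0,1,\dots,k\}.\tag{1.2}$$

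In this range the recursions (1.1) are asymptotically equivalent to an experimenter who has unlimited memory and watches a Brownian motion with drift $h$, but can watch only $R$ directions at a time. The experimenter chooses the directions, the stopping time and the decision adaptively. Each side can imitate the other.

Performance is therefore a step function of memory. With two parameters, $n^{0.99}$ states are worth no more than $n^{0.51}$. For fixed-size confidence regions the height of each step is explicit (Corollary 4.2).

Inference with finite memory goes back to Cover (1969) and Hellman and Cover (1970); see the survey by Berg, Ordentlich and Shayevitz (2023). Braverman, Garg and Woodruff (2020) showed that computing the majority of $n$ coin tosses takes order $\log n$ bits, and proved a version for many coins. For other biases and for several passes see Braverman, Garg and Zamir (2021) and Braverman et al. (2024). Shamir (2014) and Dagan and Shamir (2018) obtained tradeoffs between memory and sample size up to constant or logarithmic factors.

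The closest result is that of Wu, Wang and Deng (2026, Lemma B.3). For a normal mean they bound the trace of the Fisher information in $S_n$, per observation, by $2(2\log W+k)/\log(n+2)$. In the range (1.2) this bound is asymptotically at least $2R$, and it grows linearly in $\log W$. We show that the true value is $R$ throughout the range. Representation theorems for adaptive experiments were given by Adusumilli (2021) and Hirano and Porter (2023). There the restriction on what can be observed is part of the model. Here it is a consequence of the number of states.

The main idea is geometric. The conditional expectation of any function of the final state is a martingale that takes at most $W$ values at each time before stopping. Such a martingale cannot diffuse in $R+1$ directions for a positive fraction of the time unless $W$ is at least of order $m^{(R+1)/2}$. This is a discrete counterpart of the estimate of Krylov (1976) for occupation measures of diffusions (see also Kuo and Trudinger (1993)). We prove the form that we need directly.

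Throughout, $k$ is fixed and the theory is local, so a procedure may depend on the centre of the local model. When $W$ is exactly of order $m^{R/2}$, we place the limits between those for $R-1$ and $R$ directions but do not identify them.

Notation and assumptions are in §2. The information inequality is proved in §3 and the limit theorem in §4. The mode is treated in §5.

## §2. Notation and Assumptions

A prime denotes transposition, and $C_k$ denotes constants depending only on $k$. For $h\in\mathbb R^k$ and large $n$, let $Z_1,Z_2,\dots$ be i.i.d. with density $f_{n,h}$. Write $P_h$ and $E_h$ for probability and expectation, and omit the subscript when $h=0$. The index $n$ is a unit of time; the sample size may be random.

A1. There are $\mathbb R^k$-valued functions $\psi=\psi_n$ with $E\psi(Z_1)=0$ and $E\psi(Z_1)\psi(Z_1)'=I$ such that, for each $h$,

$$n\int\Big(f_{n,h}^{1/2}-f_{n,0}^{1/2}-\tfrac12n^{-1/2}h'\psi\,f_{n,0}^{1/2}\Big)^2\to0 .$$

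A2. There are $p=p_n\in(0,1]$ with $m=np\to\infty$ and $P(\psi(Z_1)\ne0)=O(p)$, such that

$$\lim_{K\to\infty}\limsup_n E\big[|\psi(Z_1)|^2;\ |\psi(Z_1)|>Kp^{-1/2}\big]=0 .$$

Remarks: Suppose a model is differentiable in quadratic mean at $\theta_0$, with nonsingular information $\mathcal I$. Then A1 and A2 hold with $p=1$ and $\theta=\theta_0+n^{-1/2}\mathcal I^{-1/2}h$. Kernel problems have $p\to0$.

Write $\psi_t=\psi(Z_t)$ and $\Psi_t=\psi_1+\dots+\psi_t$. For $t=O(n)$, the log likelihood ratio of $t$ observations is

$$n^{-1/2}h'\Psi_t-\frac{t}{2n}|h|^2+o_P(1).\tag{2.1}$$

The usual proof (van der Vaart, 1998, Theorem 7.2) needs only A1 and Lindeberg's condition, which A2 supplies. Contiguity and Le Cam's third lemma then apply.

**Procedures.** Decisions lie in a compact metric space $\mathbb D$. A *$W$-state procedure* has $W$ working states and starts in a fixed one. It follows (1.1), with $\Phi_t$ measurable and $U_t$ i.i.d. uniform and independent of the data. At time $t$ it may move to a terminal state $(t,a)$, $a\in\mathbb D$, and remain there. Its stopping time is then $N=t$ and its decision is $D=a$. If it never does so, $N=\infty$. Terminal states are not counted in $W$. Let $\mathcal F_t=\sigma(Z_i,U_i:i\le t)$.

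**Designs.** An *$R$-design* is a finite tree with three kinds of node.

- At a chance node, a child is chosen with given probabilities.
- At a measurement node, a duration $\Delta>0$ and a $k\times r$ matrix $M$ with orthonormal columns are given, where $0\le r\le R$. One observes a fresh $Y\sim N(\Delta M'h,\Delta I_r)$. The child is determined by the cell containing $Y$ in a finite partition of $\mathbb R^r$ into rectangles.
- A leaf carries either a decision $D$ or the instruction never to stop.

The stopping time $\tau$ is the total duration along the path, or $\infty$ at a leaf of the second kind.

**Operating characteristics.** The *operating characteristic* (OC) of a procedure is the family $Q=(Q_h)$, where $Q_h$ is the subprobability law of $(N/n,D)$ on $[0,\infty)\times\mathbb D$ under $P_h$. For a design, use $(\tau,D)$ instead. OCs converge if $Q_h(\gamma)=\int\gamma\,dQ_h$ converges for every $h$ and every continuous $\gamma$ of compact support. Let $\mathcal G_R$ be the closure of the set of OCs of $R$-designs. It is convex, because of the chance nodes.

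If $\gamma$ vanishes for $t\ge T$, the Hellinger distance gives

$$|Q_h(\gamma)-Q_{\tilde h}(\gamma)|\le\|\gamma\|_\infty T^{1/2}|h-\tilde h|+o(1)\tag{2.2}$$

uniformly over procedures. The same bound holds without the $o(1)$ for designs, by Pinsker's inequality, and hence on $\mathcal G_R$. So convergence need only be checked for rational $h$ and countably many $\gamma$. It follows that every sequence of OCs of procedures has a convergent subsequence, and that every member of $\mathcal G_R$ is the limit of a sequence of designs.

## §3. The Information Retained by a Recursion

Define

$$J_\ell=\ell^{-1}E\big|E(\Psi_\ell\mid S_\ell)\big|^2\in[0,k].$$

In a regular model this is the trace of the standardized Fisher information in $S_\ell$, per observation.

**Theorem 3.1**

Let $\psi_1$ have mean zero and identity covariance. Let $R\in\{0,\dots,k-1\}$ and $r=R+1$. For $\kappa>0$ put $\omega^2=E[|\psi_1|^2;|\psi_1|>\kappa]$. Then every $W$-state procedure satisfies, for all $\ell\ge1$,

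$$J_\ell\le R+C_k\Big[\omega+\big\{W(\kappa^2/\ell)^{r/2}\big\}^{1/(3r+2)}\Big].\tag{3.1}$$

The proof rests on the following occupation estimate.

**Lemma 3.1**

Let $V_t=v_t(S_t)$, $0\le t\le\ell$, be an $\mathbb R^k$-valued $\mathcal F_t$-martingale. Let $a>0$ and $1\le r\le k$. Suppose that at most $L$ pairs $(t,s)$ with $t<\ell$ are marked, and that each marked pair has an orthogonal projection $\Pi$ of rank $r$ with

$$E\big[\,|e'(V_{t+1}-V_t)|\ \big|\ S_t=s\big]\ge a|\Pi e|\qquad\text{for all }e\in\mathbb R^k.\tag{3.2}$$

Let $\nu$ be the number of times $t$ at which $(t,S_t)$ is marked. Then, for every $\rho>0$,

$$E\nu\le\rho\,E|V_\ell-V_0|+C_kL(a\rho)^{-r}.\tag{3.3}$$

Proof: We may take $V_0=0$. Let $\mathcal B$ be the ball of radius $\rho$ about the origin. We construct Borel functions $0=w_\ell\le w_{\ell-1}\le\dots\le w_0$ on $\mathcal B$, and put

$$u_t(x)=\inf_{q\in\mathcal B}\{w_t(q)+q'x\}.$$

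Each $u_t$ is concave and Lipschitz, $u_t\ge u_{t+1}$, and $u_\ell(x)=-\rho|x|$.

Suppose $w_{t+1}$ has been constructed. For a marked pair $(t,s)$, let $x=v_t(s)$ and

$$\mathcal C_s=\{q\in\mathcal B:\ w_{t+1}(q)+q'x<u_{t+1}(x)+1\}.$$

Call $s$ *wide* if $\mathcal C_s$ contains points $q,\tilde q$ with $|\Pi(q-\tilde q)|\ge4/a$, and *narrow* otherwise. Obtain $w_t$ from $w_{t+1}$ by adding the indicator of the union of the narrow sets $\mathcal C_s$. We claim that

$$E[u_{t+1}(V_{t+1})\mid\mathcal F_t]\le u_t(V_t)-1\{(t,S_t)\text{ is marked}\}.\tag{3.4}$$

For an unmarked pair this follows from Jensen's inequality and $u_{t+1}\le u_t$. For a narrow state the construction gives $u_t(x)\ge u_{t+1}(x)+1$, and Jensen's inequality again suffices. For a wide state, let $\xi=V_{t+1}-V_t$. Then

$$u_{t+1}(x+\xi)\le u_{t+1}(x)+1+\min(q'\xi,\tilde q'\xi).$$

Since $\xi$ has conditional mean zero, the conditional mean of the minimum is $-\frac12E[\,|(q-\tilde q)'\xi|\mid S_t=s]$. By (3.2) this is at most $-2$, which proves (3.4).

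Summing (3.4) gives

$$E\nu\le u_0(0)-Eu_\ell(V_\ell)=\inf w_0+\rho E|V_\ell|.$$

A narrow set lies in a box with $r$ sides of length $4/a$ and $k-r$ sides of length $2\rho$. Hence the average of $w_0$ over $\mathcal B$ is at most $C_kL(a\rho)^{-r}$. The infimum is at most the average. ‡

Proof of Theorem 3.1: Put $V_\ell=E(\Psi_\ell\mid S_\ell)$ and $V_t=E(V_\ell\mid\mathcal F_t)$. By the Markov property $V_t$ is a function of $S_t$, and $V_0=0$. Let $\xi_t=V_t-V_{t-1}$ and $s_t^2=E(|\xi_t|^2\mid\mathcal F_{t-1})$. Then $\sum_tEs_t^2=E|V_\ell|^2\le k\ell$. Since $E|V_\ell|^2=EV_\ell'\Psi_\ell$,

$$\ell J_\ell=2EV_\ell'\Psi_\ell-E|V_\ell|^2=\sum_{t\le\ell}E\big(2\operatorname{tr}B_t-s_t^2\big),\qquad B_t=E(\xi_t\psi_t'\mid\mathcal F_{t-1}).$$

Let $\sigma_1\ge\dots\ge\sigma_k$ denote singular values. We have $\operatorname{tr}B_t\le\sum_i\sigma_i(B_t)$, and Bessel's inequality gives $s_t^2\ge\sum_i\sigma_i(B_t)^2$. As $2\sigma-\sigma^2\le\min(1,2\sigma)$,

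$$\ell J_\ell\le R\ell+2k\sum_{t\le\ell}E\sigma_r(B_t).\tag{3.5}$$

Let $\bar\psi_t=\psi_t1\{|\psi_t|\le\kappa\}$ and $\bar B_t=E(\xi_t\bar\psi_t'\mid\mathcal F_{t-1})$, which is a function of $S_{t-1}$. In operator norm, $\|B_t-\bar B_t\|\le\omega s_t$ and $\|\bar B_t\|\le s_t$. Moreover,

$$E\big(|e'\xi_t|\ \big|\ \mathcal F_{t-1}\big)\ge\kappa^{-1}|\bar B_t'e|.\tag{3.6}$$

Define $\delta$ by $\delta^{3r+2}=W(\kappa^2/\ell)^{r/2}$. Mark $(t-1,s)$ if $\sigma_r(\bar B_t)\ge\delta$ when $S_{t-1}=s$. Terminal states are never marked, so we may take $L=\ell W$. By (3.6), condition (3.2) holds with $a=\delta/\kappa$, where $\Pi$ projects on the first $r$ left singular vectors of $\bar B_t$. Lemma 3.1 with $\rho=\delta^2\ell^{1/2}$ gives

$$E\nu\le k^{1/2}\ell\delta^2+C_k\ell W(\kappa^2/\ell)^{r/2}\delta^{-3r}\le C_k\ell\delta^2 .$$

By the Cauchy–Schwarz inequality,

$$\sum_tE\sigma_r(B_t)\le\ell\delta+(k\ell\,E\nu)^{1/2}+k^{1/2}\ell\omega\le C_k\ell(\delta+\omega).$$

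With (3.5) this proves (3.1). ‡

In the other direction, a sum in $r$ dimensions can be kept with slightly more than $m^{r/2}$ states.

**Lemma 3.2**

Assume A1–A2 and $W_n/m^{r/2}\to\infty$. Fix $\Delta>0$ and a $k\times r$ matrix $M$ with orthonormal columns. There are $W_n$-state procedures whose state at time $t=\lceil n\Delta\rceil$ determines a vector $\hat Y$ with $\hat Y-n^{-1/2}M'\Psi_t=o_P(1)$.

Proof: Round each coordinate of $p^{1/2}M'\psi_i$ at random, without bias, to an adjacent multiple of $\eta_n$. Zero is left unchanged. Keep the running sum while all its coordinates are at most $\Gamma_nm^{1/2}$ in absolute value, and otherwise enter an overflow state. Let $\eta_n\to0$ and $\Gamma_n\to\infty$ so slowly that $(2\Gamma_nm^{1/2}/\eta_n+1)^r+1\le W_n$.

By A2, the total rounding error has mean square $O(m\eta_n^2)$. By Kolmogorov's inequality, overflow has probability $O(\Gamma_n^{-2})$. Let $\hat Y$ be the sum divided by $m^{1/2}$, or zero after overflow. ‡

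**Corollary 3.2**

Assume A1–A2. There are $W_n$-state procedures with $J_n\to k$ if and only if $W_n/m^{k/2}\to\infty$.

Proof: Use the notation of the proof of Theorem 3.1, with $\ell=n$. We have

$$n(k-J_n)=E|\Psi_n-V_n|^2=\sum_tE|\psi_t-\xi_t|^2.$$

Sufficiency follows from Lemma 3.2 with $M=I$, because $|\Psi_n|^2/n$ is uniformly integrable.

For necessity, suppose that $J_n\to k$ and that $W_n\le cm^{k/2}$ along a subsequence. Take $\kappa=Kp^{-1/2}$, with $K$ such that $\omega^2\le1/4$ for large $n$. Call $(t-1,S_{t-1})$ *good* if $E(|\psi_t-\xi_t|^2\mid\mathcal F_{t-1})\le1/16$. At a good pair $\|\bar B_t-I\|\le1/2$. So by (3.6), condition (3.2) holds with $r=k$ and $a=1/(2\kappa)$. The expected number of times that are not good is $o(n)$.

Fix $\Gamma$ disjoint balls of radius 2, with centres $x_j$, and scale them by $n^{1/2}$. One of them, say the $j$-th, contains $v_t(s)$ for at most $nW_n/\Gamma$ pairs $(t,s)$ with $t<n$ and $s$ a working state. Mark the good pairs among these.

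Let $t_0=\lfloor n/2\rfloor$ and $\mathcal E=\{|V_{t_0}-n^{1/2}x_j|\le n^{1/2}\}$. By the central limit theorem, $P(\mathcal E)$ is bounded away from zero. Given $\mathcal E$, the process $V_t-V_{t_0}$, $t\ge t_0$, is within $o(n^{1/2})$ in $L^2$ of $\Psi_t-\Psi_{t_0}$, which is independent of $\mathcal E$. Therefore $E(|V_n-V_{t_0}|\mid\mathcal E)\le(kn)^{1/2}$ for large $n$. By Chebyshev's inequality, $V_t$ lies in the $j$-th ball with conditional probability at least $3/4-o(1)$ whenever $0\le t-t_0\le n/(4k)$. So, given $\mathcal E$, the expected number of marked times from $t_0$ on is at least $n/(8k)$.

Apply Lemma 3.1 from time $t_0$, conditionally on $S_{t_0}$, with $\rho=\eta n^{1/2}$. Averaging over $\mathcal E$ gives

$$1/(8k)\le\eta k^{1/2}+C_k\,c\,(2K/\eta)^k/\Gamma .$$

This is false if $\eta$ is small and then $\Gamma$ is large. ‡

## §4. Convergence through Arbitrary Stopping Rules

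**Theorem 4.1**

Assume A1–A2 and let $R\in\{0,\dots,k\}$.

(i) Suppose $R=k$ or $W_n=o(m^{(R+1)/2})$. Then every subsequential limit of OCs of $W_n$-state procedures belongs to $\mathcal G_R$.

(ii) Suppose $W_n/m^{R/2}\to\infty$. Then every member of $\mathcal G_R$ is the limit of the OCs of a sequence of $W_n$-state procedures.

In the range (1.2), the set of attainable limits is therefore exactly $\mathcal G_R$.

The main work is in the next lemma. Its smoothing step is the device used by Krylov (1997) for Bellman equations with constant coefficients.

**Lemma 4.1**

Assume A1–A2 and the hypothesis of Theorem 4.1(i). Fix $h_1,\dots,h_q$ and continuous functions $\gamma_1,\dots,\gamma_q$ of compact support. Let $v$ be the supremum of $\sum_iQ_{h_i}(\gamma_i)$ over $R$-designs. Then, uniformly over $W_n$-state procedures,

$$\sum_iQ_{h_i}(\gamma_i)\le v+o(1).$$

Proof: By uniform approximation, we may suppose that each $\gamma_i(t,a)$ is Lipschitz in $t$, uniformly in $a$, and vanishes for $t\ge T$. Put $\gamma_i(t,a)=\gamma_i(0,a)$ for $t<0$. Below, $C$ depends only on $k$, $T$, the $h_i$ and the $\gamma_i$.

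*Step 1: the value function of the designs.* Fix $K>1$. For $z=(t,y)\in\mathbb R^{1+q}$ define

$$g(z,a)=\sum_i\gamma_i(t,a)\min(e^{y_i},K).$$

This function is bounded, and it is Lipschitz in $z$ uniformly in $a$. To a measurement $(\Delta,M,Y)$ attach the displacement

$$\zeta=\Big(\Delta,\ \big(h_i'MY-\tfrac12\Delta|M'h_i|^2\big)_{i\le q}\Big).$$

Its last $q$ coordinates are the log likelihood ratios of the measurement. Let $u(z)$ be the supremum over $R$-designs of $Eg(z+\sum\zeta,D)$. Here the sum is along the path, and the payoff is zero if the design never stops.

The function $u$ is bounded and Lipschitz, and $u\ge\max\{0,\sup_ag(\cdot,a)\}$. On $\{\tau\le T\}$, the likelihood ratio of a design has second moment at most $\exp(T|h_i|^2)$. The truncation at $K$ thus costs at most $C/K$, and

$$u(0)\le v+C/K.\tag{4.1}$$

For any single measurement we have $u(z)\ge Eu(z+\zeta)$. To see this, cut a large cube of values of $Y$ into small rectangles. On each, continue with a design that is nearly optimal at one of its points. The uniform Lipschitz bound makes the error arbitrarily small.

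Convolve $u$ with a smooth density of small support. This gives a function $\bar u$ with bounded derivatives of all orders and $|\bar u-u|\le\varepsilon$. Since $\zeta$ does not depend on $z$, we still have $\bar u(z)\ge E\bar u(z+\zeta)$. Letting $\Delta\to0$ yields

$$\mathcal L_A\bar u:=\partial_t\bar u+\tfrac12\sum_{i,j}h_i'Ah_j\,\partial_{y_i}\partial_{y_j}\bar u-\tfrac12\sum_ih_i'Ah_i\,\partial_{y_i}\bar u\le0\tag{4.2}$$

for every projection $A=MM'$ of rank at most $R$. The operator is affine in $A$. So (4.2) holds on the convex hull of these projections, which is

$$\mathcal A_R=\{A=A':\ 0\le A\le I,\ \operatorname{tr}A\le R\}.$$

*Step 2: blocks.* Choose $\ell=\ell_n$ with $\delta=\ell/n\to0$ and $\ell p\to\infty$. If $R<k$, let $\delta$ decrease so slowly that $W_n=o((\ell p)^{(R+1)/2})$. Take $\kappa$ in Theorem 3.1 to be a large multiple of $p^{-1/2}$. Then A2 shows that, uniformly over procedures,

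$$J_\ell\le R+o(1).\tag{4.3}$$

For $R=k$ this is trivial.

Let $X_b=n^{-1/2}(\Psi_{b\ell}-\Psi_{(b-1)\ell})$ for $b\le\bar b=\lceil T/\delta\rceil$. Split each $\psi_t$ at the level $K_0p^{-1/2}$ and centre both parts. This gives $X_b=X_b^{(1)}+X_b^{(2)}$, where

$$E|X_b^{(1)}|^4\le C_k(\delta^2+\delta K_0^2/m).$$

By A2, $\limsup_n\delta^{-1}E|X_b^{(2)}|^2$ is small when $K_0$ is large. Also,

$$|X_b|^21\{|X_b|>\eta\}\le16\eta^{-2}|X_b^{(1)}|^4+4|X_b^{(2)}|^2 .$$

Hence $E[|X_b|^2;|X_b|>\eta]=o(\delta)$ for every $\eta>0$, and so also for some $\eta=\eta_n\to0$. Let $\tilde X_b$ be $X_b1\{|X_b|\le\eta_n\}$ minus its mean. Then $|\tilde X_b|\le2\eta_n$ and $E|\tilde X_b-X_b|^2=o(\delta)$.

For large $n$, let $\tilde P_h$ have density $\tilde\Lambda=\prod_{b\le\bar b}(1+h'\tilde X_b)$ with respect to $P$. The sum $\sum_b(h'\tilde X_b)^2$ has mean $T|h|^2+o(1)$ and variance $O(\eta_n^2)$. So $\log\tilde\Lambda$ has the same expansion (2.1) as the logarithm of the true likelihood ratio $\Lambda$ of $\bar b\ell$ observations. Since $E\tilde\Lambda^2$ is bounded, $E(\tilde\Lambda-\Lambda)_+\to0$. Thus the total variation distance between $P_h$ and $\tilde P_h$ on $\mathcal F_{\bar b\ell}$ tends to zero.

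*Step 3: the state at the ends of blocks.* Let $\mathcal H_b=\sigma(S_0,S_\ell,\dots,S_{b\ell})$ and

$$\xi_b=E\big(\tilde X_b\mid S_{(b-1)\ell},S_{b\ell}\big).$$

By the Markov property, the log likelihood ratio of $\tilde P_{h_i}$ to $P$ on $\mathcal H_b$ is

$$y_{b,i}=\sum_{j\le b}\log(1+h_i'\xi_j).$$

We have $|\xi_b|\le2\eta_n$ and $E(\xi_b\mid\mathcal H_{b-1})=0$. Write $E(\xi_b\xi_b'\mid\mathcal H_{b-1})=\delta A_b$. By Jensen's inequality, $A_b\le(1+o(1))I$.

Given a working state at the start of a block, the block is itself a $W_n$-state procedure. Given a terminal state, $\xi_b=0$. So (4.3) gives $\operatorname{tr}A_b\le R+o(1)$. Thus $A_b$ is within $o(1)$ of $\mathcal A_R$, uniformly over blocks, states and procedures.

Put $z_b=(b\delta,y_b)$. Taylor's formula and (4.2) give

$$E\big[\bar u(z_b)-\bar u(z_{b-1})\mid\mathcal H_{b-1}\big]=\delta\,\mathcal L_{A_b}\bar u(z_{b-1})+o(\delta)\le o(\delta).\tag{4.4}$$

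Let $b^*=\min(\lceil N/\ell\rceil,\bar b)$, which is a stopping time for $(\mathcal H_b)$. The payoff $\gamma_i(N/n,D)$ is zero if $N>\bar b\ell$, and it is $\mathcal H_{b^*}$-measurable. Also $E\exp(2y_{b^*,i})\le C$. Therefore

$$\begin{aligned}\sum_iQ_{h_i}(\gamma_i)&=E\sum_i\gamma_i(N/n,D)\exp(y_{b^*,i})+o(1)\\&\le Eu(z_{b^*})+C/K+o(1)\\&\le u(0)+2\varepsilon+C/K+o(1).\end{aligned}$$

The last line uses (4.4) and optional stopping. Apply (4.1), let $\varepsilon\to0$, and then let $K\to\infty$. ‡

Proof of Theorem 4.1: (i) Suppose a limit $Q$ lies outside the closed convex set $\mathcal G_R$. By the Hahn–Banach theorem, some finite sum $\sum_iQ_{h_i}(\gamma_i)$ exceeds its supremum over designs. This contradicts Lemma 4.1.

(ii) First consider a single $R$-design. The procedure stores the current node. At a measurement node it runs the counter of Lemma 3.2 on the next $\lceil n\Delta\rceil$ observations, and uses $\hat Y$ in place of $Y$. The node determines its own starting time, so the clock shows when the measurement ends. The tree is finite, so $W_n$ states suffice for large $n$.

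By contiguity, the counter errors vanish in probability under each $P_h$. By (2.1) and Le Cam's third lemma, the vectors $\hat Y$ along any path converge jointly to independent $N(\Delta M'h,\Delta I)$ vectors. Rectangles are continuity sets. Hence the probability of each leaf converges to its value for the design, and the time taken to reach it, divided by $n$, converges to the total duration. So the OCs converge.

A general member of $\mathcal G_R$ is the limit of a sequence of designs. A diagonal argument over rational $h$ and countably many $\gamma$, followed by (2.2), completes the proof. ‡

We now solve the fixed-size confidence problem. Take $\mathbb D=\mathbb R^k\cup\{\infty\}$, $d>0$ and $0<\alpha<1$. A sequence of procedures has *level* $1-\alpha$ if

$$\liminf_nP_h(N<\infty,\ |D-h|\le d)\ge1-\alpha\qquad\text{for every }h.$$

Its *cost* is $\sup_h\limsup_nE_hN/n$. In a regular model, the confidence region is the ellipsoid $|\mathcal I^{1/2}(\theta-\hat\theta)|\le dn^{-1/2}$.

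Let $F$ be the $\chi^2_k$ distribution function and $\bar F$ its least concave majorant on $[0,\infty)$. Define $x_\alpha$ by $\bar F(x_\alpha)=1-\alpha$. The majorant is linear on an interval $[0,x^*]$ and equals $F$ beyond it, and $x^*=0$ if $k\le2$. So $x_\alpha$ is the usual upper $\alpha$ point of $\chi^2_k$ when $k\le2$ or $\alpha$ is small.

**Corollary 4.2**

Assume A1–A2 and let $R\in\{1,\dots,k\}$. Suppose $W_n/m^{R/2}\to\infty$ and, if $R<k$, that $W_n=o(m^{(R+1)/2})$. Then the least cost among sequences of $W_n$-state procedures of level $1-\alpha$ is

$$\frac kR\cdot\frac{x_\alpha}{d^2}.\tag{4.5}$$

Proof: For attainment, make $k$ measurements, each of duration $t/k$. Let the $j$-th observe the coordinates $j,\dots,j+R-1$ modulo $k$. Each coordinate is observed for a time $Rt/k$, so the natural estimate covers with probability $F(d^2Rt/k)$. If $x_\alpha\ge x^*$, take $t=kx_\alpha/(Rd^2)$. Otherwise use $t=kx^*/(Rd^2)$ with probability $x_\alpha/x^*$, and stop at once with $D=\infty$ with the remaining probability.

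Refining the partitions shows that this OC lies in $\mathcal G_R$. Apply Theorem 4.1(ii), and force a stop by time $n(t+1)$. The forced stop does not change the limit, and it makes $E_hN/n$ converge to (4.5).

For the lower bound we use a normal prior, in the spirit of Stein and Wald (1947). Fix $d_1>d$ and give $h$ the prior $N(0,\sigma^2I)$. Given all measurements of an $R$-design, the posterior is normal with a precision matrix $G$ satisfying $\operatorname{tr}G\le k\sigma^{-2}+R\tau$. Among sets of given volume, a centred ball has the largest standard normal measure. So the posterior probability of $|D-h|\le d_1$ is at most

$$F\big(d_1^2(\det G)^{1/k}\big)\le F\big(d_1^2(\sigma^{-2}+R\tau/k)\big).\tag{4.6}$$

By the concavity of $\bar F$, there is $\mu>0$ with $F(x)\le1-\alpha+\mu(x-x_\alpha)$ for all $x\ge0$. Put $\lambda=\mu d_1^2R/k$. Choose a continuous function $\chi_h$ with

$$1\{t\le T,\ |a-h|\le d\}\le\chi_h(t,a)\le1\{t\le T+1,\ |a-h|\le d_1\},$$

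depending on $(a,h)$ only through $a-h$. Let $\gamma_h(t,a)=\chi_h(t,a)+\lambda(T-t)_+$. For large $T$, (4.6) shows that the prior mean of $Q_h(\gamma_h)$ is at most

$$1-\alpha+\mu(d_1^2\sigma^{-2}-x_\alpha)+\lambda T\tag{4.7}$$

for every $R$-design. Indeed, on $\{\tau\le T\}$ the terms in $\tau$ cancel, and on $\{\tau>T\}$ the payoff is at most 1. By dominated convergence, (4.7) holds throughout $\mathcal G_R$.

Now take procedures of level $1-\alpha$ and finite cost $c$. By Theorem 4.1(i), a subsequence of their OCs converges to some $Q\in\mathcal G_R$. By Markov's inequality,

$$Q_h(\gamma_h)\ge1-\alpha-c/T+\lambda(T-c)\qquad\text{for every }h.$$

Comparison with (4.7) gives $\lambda c+c/T\ge\mu(x_\alpha-d_1^2\sigma^{-2})$. Let $T\to\infty$, $\sigma\to\infty$ and $d_1\downarrow d$. ‡

Remarks: For $R=k$, the proofs of Lemma 4.1 and of the lower bound use no restriction on the state space. So $x_\alpha/d^2$ is the least cost with unlimited memory, and the price of recursion is exactly $k/R$. At the other extreme, the members of $\mathcal G_0$ do not depend on $h$. With $o(m^{1/2})$ states, nothing about $h$ can be learned on this time scale.

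Theorem 4.1(i) and the lower bound in (4.5) remain true if the rules $\Phi_t$ may consult, at no charge, a separate pilot sample of size $o(n)$. By A1, the law of the pilot sample under $P_h$ is within $o(1)$ in total variation of its law under $P$. It therefore acts as a randomization, and Lemma 4.1 is uniform over procedures. The factor $k/R$ is thus a cost of processing the observations. It is not a cost of storing a preliminary estimate or the answer.

## §5. Mode Estimation

The SA mode estimators of Frees (1983) and, in $k$ dimensions, Tsybakov (1990) use a bandwidth of order $c_n=n^{-1/(2s+k)}$ for a density with $s$ derivatives. They converge at the rate $c_n^{s-1}$. We apply §4 to perturbations of a density on this scale. The assumptions are as follows.

B1. The density $f$ on $\mathbb R^k$ is twice continuously differentiable near $\theta$, with negative definite Hessian $-H$ at $\theta$. Also $\sup_{|x-\theta|>\varepsilon}f(x)<f(\theta)$ for each $\varepsilon>0$.

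B2. The function $g(x)=x\,g_0(|x|)$ is smooth and has compact support, with $g_0(0)=\beta>0$. It is scaled so that $\int gg'=f(\theta)I$.

B3. For some $s>2$ and $c_n=n^{-1/(2s+k)}$,

$$f_{n,h}(x)=f(x)+c_n^s\,h'g\big((x-\theta)/c_n\big).$$

For each $h$, the perturbation has derivatives up to order $s$ bounded uniformly in $n$. Let $\theta_{n,h}$ be the mode of $f_{n,h}$. A procedure reports $\hat\theta$ and the region

$$\{x:\ |H(x-\hat\theta)|\le d\,c_n^{s-1}\}.\tag{5.1}$$

Level and cost are defined as in §4, with coverage of $\theta_{n,h}$.

**Corollary 5.1**

Assume B1–B3. Then Theorem 4.1 and Corollary 3.2 apply with $m=n^{2s/(2s+k)}$. Let $R\in\{1,\dots,k\}$. Suppose $W_n/n^{Rs/(2s+k)}\to\infty$ and, if $R<k$, that $W_n=o(n^{(R+1)s/(2s+k)})$. Then the least cost of a region (5.1) of level $1-\alpha$ in the model B3 is

$$\frac kR\cdot\frac{\beta^2x_\alpha}{d^2}.$$

Remarks: The lower bound holds in any class of densities that contains $f_{n,h}$ for each $h$ and all large $n$. Attainment is asserted only in the model B3.

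For $k=1$, about $n^{(s-1)/(2s+1)}$ states are enough to write down a mode in a bounded interval to the optimal accuracy. Yet a recursion with $o(n^{s/(2s+1)})$ states learns nothing about the displacement $\theta_{n,h}-\theta$ from $O(n)$ observations, even if it knows $f$. A recursion whose number of states is of larger order than $n^{s/(2s+1)}$ can be fully efficient in this model.

Proof of Corollary 5.1: Since $g$ is odd, $f_{n,h}$ is a density for large $n$. We have $f_{n,h}/f=1+n^{-1/2}h'\varphi_n$, where

$$\varphi_n(x)=c_n^{-k/2}\,g\big((x-\theta)/c_n\big)/f(x)$$

on the support of the perturbation, and $\varphi_n=0$ elsewhere. Under $f$, the vector $\varphi_n$ has mean zero and covariance $\Sigma_n\to I$. Moreover $\sup|n^{-1/2}\varphi_n|=O(c_n^s)$. So A1 holds with $\psi=\Sigma_n^{-1/2}\varphi_n$. The function $c_n^{k/2}\psi$ is uniformly bounded, and it vanishes outside a set of probability $O(c_n^k)$. So A2 holds with $p=c_n^k$, and $m=nc_n^k=n^{2s/(2s+k)}$.

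As $f_{n,h}\to f$ uniformly, B1 implies that its maximizers converge to $\theta$. The Hessian of the perturbation is $O(c_n^{s-2})=o(1)$, so the maximizer is eventually unique. The equation $\nabla f_{n,h}=0$ first gives $|\theta_{n,h}-\theta|=O(c_n^{s-1})=o(c_n)$. Since the Jacobian of $g$ at zero is $\beta I$, the same equation then gives

$$H(\theta_{n,h}-\theta)=c_n^{s-1}\{\beta h+o(1)\}.$$

Write $\hat\theta=\theta+c_n^{s-1}\beta H^{-1}D$. The region (5.1) covers $\theta_{n,h}$ exactly when $|D-h+o(1)|\le d/\beta$. Apply Corollary 4.2 with radius $d/\beta$. The $o(1)$ term does not affect the lower bound, because (4.5) is continuous in the radius. It does not affect attainment, because the limit law used there puts no mass on the boundary of the ball. ‡
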